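# Distributed Averaging of Arbitrary Local Estimators: Fresh Data Are Needed for One Direction Only

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divide-and-conquer methods fit an estimator on each of $K$ subsets of a sample of size $N$ and then weight the fits. Mallows-type weights require knowing how each fit depends on its data. We give a weight choice method that allows the local estimators to be arbitrary. The loss is a known squared Hilbert norm. We assume that a subset of size $n$ can estimate the inner product of the target with any fixed unit vector without bias and with variance at most $\tau^2/n$. With a reserved subset of size $N_0$, the expected excess loss over the best weights in hindsight is then at most $\tau^2(8K/N+1/N_0)$, whereas validation on the reserved subset alone costs of order $\tau^2K/N_0$. We prove lower bounds in the Gaussian sequence model of unrestricted dimension, for procedures that see the data and the fits but not the fitting rules. There the rate is minimax when $N_0\le N$, and the coefficient of $1/N_0$ is exact. With no reserved subset, a fixed number $K\ge3$ of subsets of comparable size, and local risks at most $\Lambda\ge\tau^2/N$, the minimax excess loss over the simplex is of order $\tau\sqrt{\Lambda/N}$. For linear models with comparable full-rank local designs, the upper bounds cover ridge estimators with data-driven penalties and unknown heteroscedasticity.

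**Keywords:** Aggregation, asymptotic optimality, divide and conquer, minimax lower bound, model averaging, ridge regression.

## 1. Introduction

Large data sets are often held on many machines and analysed where they are stored. In the divide-and-conquer approach, each machine fits its own estimator and a centre combines the results. For ridge regression, Zhang et al. (2015) showed that equal weights can attain minimax rates, and Dobriban and Sheng (2020) derived optimal weights in a random-effects model. In practice the machines may differ in sample size, noise level, tuning method and software. The centre may not know how a fit was produced and may be unable to repeat it. It must nevertheless choose weights, using data on which the fits were trained.

Frequentist model averaging addresses this reuse of data for linear estimators through the Mallows criterion (Hansen, 2007; Wan et al., 2010; Liu and Okui, 2013). Zhang, Wan, Zou and You (n.d.), hereafter ZWZY, applied the criterion to local ridge estimators. They showed that its loss is asymptotically that of the best weights, under conditions that relate the local risks to the optimal risk. Their method selects the ridge penalties from the data, but their proofs treat the smoother matrices as fixed. They also leave open heteroscedasticity within subsets and weight choice without variance estimation.

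Aggregation theory gives a non-asymptotic standard for such methods. Combining $M$ fixed candidates with $n$ observations costs an excess loss of order $M/n$ (Nemirovski, 2000; Tsybakov, 2003; Rigollet and Tsybakov, 2007). Dalalyan and Salmon (2012) and Bellec (2018) treated affine estimators computed from the same sample. Peng (2026) proved that the Mallows criterion attains the rate $M/n$ over the simplex, for known affine estimators with bounded operator norms and sub-Gaussian errors of known variance. Results for nonlinear estimators rely on Lipschitz continuity (Bellec and Zhang, 2021) or on approximation by linear spaces (Baraud et al., 2014), or they concern the risk at an inflated noise level (Oliveira et al., 2021). Stacking (Breiman, 1996), jackknife model averaging (Hansen and Racine, 2012) and the subset-based method of Sapp et al. (2014) require the candidates to be refitted.

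If the candidates are arbitrary and cannot be refitted, the standard remedy is a validation sample. With $N_0$ reserved observations and $K$ weights, it costs of order $K/N_0$. Matching the rate $K/N$ in this way takes a reserved sample comparable in size to the entire training sample.

The object of this paper is to show that distributed data need far less. Each machine can validate every combination of the other machines' estimators. These $K$ partial validations are dependent, and none of them covers a combination that involves all the machines. We prove that together they determine the best combination at the full-sample rate in all directions but one. The remaining direction can be computed from the fits, and the reserved sample is needed only there. When the loss is a known squared Hilbert norm and each subset provides unbiased linear scores with bounded variance, the resulting excess loss is of order at most

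$$\frac KN+\frac1{N_0}.$$

In a Gaussian model we prove that, for $N_0\le N$, neither term can be avoided by a procedure that does not know the fitting rules. We also study the case of no reserved sample. For fixed $K\ge3$, a condition of the type used by Wan et al. (2010) and ZWZY is then sufficient for asymptotic optimality, and its $o(1)$ cannot be replaced by $O(1)$.

Two ingredients have classical antecedents. Omitting a unit's own contribution to remove bias is the principle of cross-validation and of jackknife instrumental variables (Angrist et al., 1999). Our variance calculation omits two subsets at a time, as Rogers and Wagner (1978) did with observations. Their argument uses stability of the estimator. We use instead the fact that removing one candidate lowers the dimension of a span by at most one.

Section 2 describes the framework and the weight choice method. Section 3 gives the upper and lower bounds. Section 4 applies them to distributed ridge regression, and Section 5 concludes. All proofs are in the Appendix.

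## 2. Local Estimation and Averaging

### 2.1. Model framework and estimation

The target $\theta$ belongs to a real separable Hilbert space $\mathcal F$ whose inner product is known. There are $K\ge2$ training subsets $Z_1,\dots,Z_K$, of sizes $N_1,\dots,N_K$. Write

$$N=\sum_{k=1}^KN_k,\qquad a_k=N_k/N.$$

A reserved subset $Z_0$ of size $N_0$ may also be available. The value $N_0=0$ means that there is none.

The candidates are estimators $f_1,\dots,f_M\in\mathcal F$. We let $d\ge1$ bound the number of candidates that use any one training subset. In the *basic case*, $M=K$, $d=1$, and $f_k$ is computed from $Z_k$. For a weight vector $W=(w_1,\dots,w_M)^T$, define

$$f(W)=\sum_{j=1}^Mw_jf_j,\qquad L(W)=\|f(W)-\theta\|^2 .$$

The weights range over a nonempty closed convex polyhedron $\mathcal W$. The main examples are $\mathbb R^M$ and the simplex

$$H=\Big\{W\in[0,1]^M:\sum_jw_j=1\Big\}.$$

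We assess a data-driven weight vector $\hat W$ by its excess loss

$$\Delta(\hat W)=L(\hat W)-\inf_{W\in\mathcal W}L(W).\tag{1}$$

As in ZWZY, the benchmark knows both $\theta$ and the realised candidates.

Each subset supplies a *score* $S_k(h)$, which is linear in $h$ and estimates $\langle\theta,h\rangle$. In each example below the score is unbiased, with variance at most $\tau^2\|h\|^2/N_k$.

**Example 1 (fixed design).** Let $Y_k=X_k\beta+\varepsilon_k$, with $\mathbf E\varepsilon_k=0$ and $\mathbf{Var}(\varepsilon_k)\preceq\sigma^2I$. Suppose that $\Sigma=N^{-1}\sum_{k=1}^KX_k^TX_k$ is nonsingular and that, for some $c>0$ and every subset,

$$X_k^TX_k\succeq cN_k\Sigma.\tag{2}$$

Take $\theta=\beta$ and $\langle g,h\rangle=g^T\Sigma h$. Let $S_k(h)=\langle\tilde\beta_k,h\rangle$, where $\tilde\beta_k$ is the local least squares estimator. The variance is at most $\sigma^2h^T\Sigma(X_k^TX_k)^{-1}\Sigma h$, so we may take $\tau^2=\sigma^2/c$.

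**Example 2 (random design).** Let the observations $(x,y)$ be independent, with a known common covariate law $P_x$ and a common regression function $\theta$. Take $\mathcal F=L^2(P_x)$, and let $S_k(h)$ be the average of $yh(x)$ over $Z_k$. Any uniform bound on $\mathbf E(y^2\mid x)$ serves as $\tau^2$. The dimension of $x$ is unrestricted.

**Example 3 (density estimation).** Let the observations be independent with a bounded Lebesgue density $\theta$. Take $\mathcal F=L^2$, and let $S_k(h)$ be the average of $h$ over $Z_k$. Then we may take $\tau^2=\|\theta\|_\infty$.

All maps are assumed jointly measurable. We evaluate $S_k$ only on finite-dimensional spaces chosen independently of $Z_k$, so the choice of $L^2$ representatives does not matter.

### 2.2. A leave-one-subset-out projection criterion

Let $\mathcal C\subset\mathbb R^M$ be the linear span of $\mathcal W-\mathcal W$. For the simplex, $\mathcal C$ consists of the vectors whose entries sum to zero. Define

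$$V=\{f(u):u\in\mathcal C\},\qquad V_k=\{f(u):u\in\mathcal C,\ u_j=0\text{ whenever }f_j\text{ uses }Z_k\}.$$

Let $P$ and $P_k$ be the orthogonal projections onto $V$ and $V_k$. Differences between the losses of weight vectors depend on $\theta$ only through $P\theta$, so it is enough to estimate $P\theta$.

The space $V_k$ does not depend on $Z_k$. Machine $k$ can therefore estimate $P_k\theta$ by

$$s_k=\sum_iS_k(e_i)e_i,\tag{3}$$

where $(e_i)$ is an orthonormal basis of $V_k$. The average $\bar s=\sum_ka_ks_k$ estimates $AP\theta$, where

$$A=\sum_{k=1}^Ka_kP_k$$

is regarded as an operator on $V$. Denote its eigenvalues by $\gamma_1\le\gamma_2\le\cdots$, and set $\gamma_i=1$ for $i>\dim V$. They lie in $[0,1]$ and can be computed from the Gram matrix of the candidates. A small eigenvalue marks a direction that the training subsets validate poorly.

Fix an integer $r\ge0$, with $r=0$ if $N_0=0$. Let $Q$ project onto the span of eigenvectors of $A$ for its $\min(r,\dim V)$ smallest eigenvalues, with ties broken by a fixed measurable rule. Define $s_0$ as in (3), using $S_0$ and a basis of the range of $Q$. When $r=0$, both $Q$ and $s_0$ are zero. Our estimator of $P\theta$ and our weights are

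$$\tilde\theta=A^{+}(P-Q)\bar s+s_0,\qquad \hat W_r\in\arg\min_{W\in\mathcal W}\|f(W)-\tilde\theta\|^2,\tag{4}$$

where $A^+$ is the Moore–Penrose inverse. The minimum is attained because a linear image of a polyhedron is closed.

### 2.3. Algorithm

**Table 1: Distributed projection averaging**

| Step | Operation |
|---|---|
| 1 | Broadcast the candidates and compute their Gram matrix. |
| 2 | Machine $k$ returns $S_k(f_j)$ for each candidate $f_j$ that does not use $Z_k$. |
| 3 | The centre forms $\bar s$, $A$ and $Q$. |
| 4 | If $r>0$, evaluate $S_0$ on a basis of the range of $Q$. |
| 5 | Solve the quadratic program (4). |

The centre works only with matrices of order $M$. No candidate is refitted, and neither $\tau^2$ nor any error variance is estimated.

## 3. Theoretical Results

We first treat the method with a reserved subset, then the method without one, and finally the lower bounds.

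### 3.1. Optimality for arbitrary candidates

We use two conditions.

**Condition 1.** The subsets $Z_0,\dots,Z_K$ and an auxiliary random element $U$ are independent. Each $f_j$ is a function of $U$ and $(Z_k)_{k\in I_j}$, for a known nonrandom set $I_j\subset\{1,\dots,K\}$. Each $k$ belongs to at most $d$ of the sets $I_j$.

**Condition 2.** The score $S_k$ depends only on $Z_k$. For every subset and every fixed $h\in\mathcal F$,

$$\mathbf ES_k(h)=\langle\theta,h\rangle,\qquad \mathbf{Var}\,S_k(h)\le\tau^2\|h\|^2/N_k.$$

Condition 1 restricts only which data each candidate has seen. The candidates may be discontinuous, may interpolate their data, and need not have finite moments. The element $U$ can hold shared random seeds or a model trained on external data. A machine may submit several candidates, and neighbouring machines may pool their data. Condition 2 involves only two moments and allows unknown heteroscedasticity. Neither condition requires the subsets to have comparable sizes.

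Write

$$\zeta_k=s_k-P_k\theta,\qquad \zeta=\sum_{k=1}^Ka_k\zeta_k=\bar s-AP\theta.$$

**Lemma 1.** *Under Conditions 1 and 2,*

$$\gamma_{r+1}\ge1-\frac d{r+1}\quad\text{for every }r\ge0,\tag{5}$$

*and*

$$\mathbf E\|\zeta\|^2\le\frac{\tau^2(M+Kd)}N.\tag{6}$$

*Proof.* See the Appendix. □

In the basic case, (5) says that at most one eigenvalue of $A$ is below $1/2$. The bound (6) is then $2\tau^2K/N$. This is twice the bound that would hold if the $\zeta_k$ were uncorrelated, although each $\zeta_k$ depends on all the training subsets.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold, $N_0\ge1$ and $r\ge d$. Then*

$$\mathbf E\Delta(\hat W_r)\le\tau^2\left\{\Big(1-\frac d{r+1}\Big)^{-2}\frac{M+Kd}N+\frac r{N_0}\right\}.\tag{7}$$

*In particular, in the basic case,*

$$\mathbf E\Delta(\hat W_1)\le\tau^2\Big(\frac{8K}N+\frac1{N_0}\Big).\tag{8}$$

*Proof.* See the Appendix. □

The reserved subset in (8) pays for one parameter, however many weights are fitted. If it has size $N/K$, the bound is $9\tau^2K/N$. Validation on the same reserved subset alone costs of order $\tau^2K^2/N$.

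### 3.2. Averaging without a reserved subset

The observable quantity $\gamma_1$ shows when fresh data can be dispensed with. In the basic case, put

$$R_k=\mathbf E\|f_k-\theta\|^2,\qquad D=\max_{j,k}\|f_j-f_k\|,\qquad \rho=\frac{2\max_ka_k}{\sqrt{\min_ka_k}}.$$

For subsets of equal size, $\rho=2/\sqrt K$.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold.*

*(i) We have*

$$\mathbf E\{\gamma_1^2\,\Delta(\hat W_0)\}\le\tau^2(M+Kd)/N.$$

*(ii) In the basic case with $K\ge3$ and $\mathcal W=H$,*

$$\mathbf E\Delta(\hat W_0)\le\frac{2\tau^2K}N+4\rho K\tau\Big(\frac1N\sum_{k=1}^KR_k\Big)^{1/2}.\tag{9}$$

*(iii) In the setting of (ii), suppose that for some $s>0$ the realised candidates satisfy $\|f(u)\|^2\ge s^2\sum_ku_k^2$ whenever $\sum_ku_k=0$. Then $\gamma_1\ge(1+\rho D/s)^{-2}$.*

*Proof.* See the Appendix. □

For example, suppose that the subsets have equal size and that the local estimators deviate from a common centre by orthogonal vectors of equal length. Part (iii) then applies with $D/s=\sqrt2$, and $\gamma_1\to1$ as $K\to\infty$.

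These bounds give asymptotic optimality in the usual sense of model averaging. All quantities in the next statement may vary with $N$.

**Corollary 1.** *Suppose that Conditions 1 and 2 hold. Let $\xi_N>0$ be nonrandom, with $\mathbf P\{\inf_{\mathcal W}L(W)\ge\xi_N\}\to1$. Then*

$$\frac{L(\hat W_r)}{\inf_{W\in\mathcal W}L(W)}\xrightarrow{p}1$$

*in each of the following situations.*

*(a) $r=2d-1$ and $\tau^2\{(M+Kd)/N+d/N_0\}=o(\xi_N)$.*

*(b) $r=0$, $\gamma_1^{-1}=O_p(1)$ and $\tau^2(M+Kd)/N=o(\xi_N)$.*

*(c) $r=0$, the setting of Theorem 2(ii) holds, $\max_kN_k/\min_kN_k=O(1)$ over the training subsets, and*

$$\frac{\tau^2K\sum_{k=1}^KR_k}{N\xi_N^2}\to0.\tag{10}$$

*Proof.* See the Appendix. □

### 3.3. Minimax lower bounds

Consider the Gaussian sequence model with independent observations

$$Z_k=Y_k=\theta+\varepsilon_k\in\mathbb R^p,\qquad\varepsilon_k\sim N(0,\tau^2N_k^{-1}I_p).\tag{11}$$

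Condition 2 holds with $S_k(h)=\langle Y_k,h\rangle$. Let each training machine submit $d$ candidates computed from $(Y_k,U)$, so that $M=Kd$. A *procedure* $\hat\theta$ is any measurable function of all the data and the realised candidates. It need not be a weighted average, and it may use $\tau$ and the sample sizes. It does not know the rules that produced the candidates. Define

$$\mathcal E=\sup_p\ \inf_{\hat\theta}\ \sup_{\theta,\ \text{rules}}\ \mathbf E\Big\{\|\hat\theta-\theta\|^2-\inf_{W\in H}L(W)\Big\}.$$

**Theorem 3.** *In model (11), for $K\ge2$, $d\ge1$ and $N_0\ge1$,*

$$\max\Big\{\frac d{N_0},\frac{Kd-1}{N+N_0}\Big\}\le\frac{\mathcal E}{\tau^2}\le\min\Big\{\frac{2d-1}{N_0}+\frac{8Kd}N,\ \frac d{N_0}+\frac{2(d+1)^2Kd}N\Big\}.\tag{12}$$

*If $N_0=0$, then $\mathcal E=\infty$.*

*Proof.* See the Appendix. □

For $1\le N_0\le N$, it follows that, up to universal constants,

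$$\mathcal E\asymp\tau^2\Big(\frac{Kd}N+\frac d{N_0}\Big).$$

For fixed $K$ and $d$ with $N_0/N\to0$, it also follows that $\mathcal E\sim\tau^2d/N_0$. In this sense exactly $d$ parameters must be learned from fresh data.

The rules used in the lower bound are affine. Each overfits its own subset slightly, and the overfitting is concealed by large biases that cancel in one combination of all the machines. There is no conflict with Peng (2026), where the affine rules are known to the aggregator.

Bounding the local risks limits this concealment. For $d=1$ and $N_0=0$, let $\mathcal E(\Lambda)$ be defined like $\mathcal E$, with the inner supremum restricted to $\max_kR_k\le\Lambda$.

**Theorem 4.** *In model (11), let $K\ge2$, $d=1$, $N_0=0$ and $\Lambda\ge\tau^2/N$. Put $\xi=K^{-1}\tau\sqrt{\Lambda/N}$.*

*(i) We have $\mathcal E(\Lambda)\ge\xi/42$. Consequently, for fixed $K\ge3$ and bounded $\max_kN_k/\min_kN_k$,*

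$$\mathcal E(\Lambda)\asymp\tau\sqrt{\Lambda/N}.$$

*(ii) For all sufficiently large $p$, and every choice $\hat W\in H$ based on the data and the realised candidates, there are $\theta$ and rules such that $\max_kR_k\le2\Lambda$, $\inf_HL(W)\ge\xi$ and*

$$\mathbf P\Big\{L(\hat W)\ge1.01\inf_{W\in H}L(W)\Big\}\ge0.01.$$

*Proof.* See the Appendix. □

In part (ii), the ratio in (10) is at most $2K^4$, while $N\xi/\tau^2$ can be arbitrarily large. For fixed $K$, therefore, no weight choice method is asymptotically optimal for all local estimators if convergence to zero in (10) is replaced by boundedness.

## 4. Application to distributed ridge regression

Return to Example 1, and let $X$ stack the training designs. Then

$$NL(W)=\|Xf(W)-X\beta\|^2$$

is the global loss of ZWZY. Take

$$f_k=(X_k^TX_k+N_k\hat\lambda_kI_p)^{-1}X_k^TY_k,$$

where $\hat\lambda_k\ge0$ is any function of the $k$th subset. It may come from $C_p$, from cross-validation or from a plug-in formula, and the choice may differ between machines.

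Suppose that one further subset, of size $N_0\ge N/K$, is reserved, and that the errors are independent across subsets. By (8),

$$\mathbf E\Big\{\|Xf(\hat W_1)-X\beta\|^2-\inf_{W\in\mathcal W}\|Xf(W)-X\beta\|^2\Big\}\le\frac{9\sigma^2K}c.\tag{13}$$

The error covariance within each subset may be unknown and non-diagonal. No relation between the local risks and the optimal risk is needed. Condition (2) is invariant under nonsingular linear transformations of the covariates, so multicollinearity shared by the subsets does not affect $c$.

The bound holds for $\mathcal W=\mathbb R^K$ as well as for the simplex. This matters because optimal ridge weights can sum to more than one (Dobriban and Sheng, 2020). If each machine submits fits at $d$ penalties, then (7) with $r=2d-1$ gives the bound $10\sigma^2Kd/c$. The penalties and weights can thus be chosen jointly against the global loss.

Two rounds of communication suffice. The machines first broadcast their ridge and least squares fits. They then return the matrices of inner products of these vectors under their own designs.

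Without a reserved subset, Theorem 2 applies. On the scale of the global loss, (10) has the form of Condition 3 of ZWZY with $G=1$, with $K$ in place of their $K^2$. The two sets of assumptions are not nested. ZWZY define $\xi_N$ through the risk and allow $G>1$ and singular local designs. We define it through the loss and allow arbitrary local estimators and errors with only two moments.

## 5. Concluding remarks

When each subset is used by few candidates, the training data can do most of the work of a validation sample. Under Conditions 1 and 2, with one estimator per machine, fresh data are needed for a single direction. In the Gaussian sequence model, this need cannot be removed for arbitrary unknown fitting rules.

Several questions remain. Without a reserved subset, our upper and lower bounds agree in $N$ and $\Lambda$, but not in their dependence on a growing $K$. Example 1 needs every local design, including the reserved one, to have full column rank. Example 2 needs a known covariate law. It would be useful to relax these requirements, and to allow the target to vary between subsets. We have not studied the method numerically.

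## Appendix A. Proofs

**Proof of Lemma 1**

The space $V_k$ is obtained from $V$ by imposing at most $d$ linear constraints on the coefficients. Hence $P-P_k$ is a projection of rank at most $d$, and $\mathrm{tr}(I-A)\le d$ on $V$. Since $I-A$ is positive semidefinite, $(r+1)(1-\gamma_{r+1})\le d$. This proves (5).

For (6), we use the following consequence of Condition 2. Let $E$ be a random subspace of dimension at most $q$ that is independent of $Z_k$, and let $(e_i)$ be an orthonormal basis determined by $E$. Put

$$\zeta_k(E)=\sum_i\{S_k(e_i)-\langle\theta,e_i\rangle\}e_i.$$

Conditioning on $E$ gives

$$\mathbf E\{\zeta_k(E)\mid E\}=0,\qquad\mathbf E\|\zeta_k(E)\|^2\le q\tau^2/N_k.\tag{A.1}$$

By linearity of $S_k$, if $E'\subset E$, then $\zeta_k(E')$ is the projection of $\zeta_k(E)$ onto $E'$.

By Condition 1, $V_k$ is independent of $Z_k$. Also, $\zeta_k=\zeta_k(V_k)$. Therefore

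$$\mathbf E\|\zeta_k\|^2\le\frac{M\tau^2}{N_k},\qquad\sum_{k=1}^Ka_k^2\,\mathbf E\|\zeta_k\|^2\le\frac{M\tau^2}N.\tag{A.2}$$

Now fix $k\ne l$. Define $V_{kl}$ like $V_k$, but requiring $u_j=0$ whenever $f_j$ uses $Z_k$ or $Z_l$. We have orthogonal decompositions

$$V_k=V_{kl}\oplus E_{kl},\qquad V_l=V_{kl}\oplus E_{lk}.$$

Both $E_{kl}$ and $E_{lk}$ have dimension at most $d$. The first is independent of $Z_k$, and the second is independent of $Z_l$. Since both are orthogonal to $V_{kl}$,

$$\langle\zeta_k,\zeta_l\rangle=\langle\zeta_k(V_{kl}),\zeta_l(V_{kl})\rangle+\langle\zeta_k(E_{kl}),\zeta_l(E_{lk})\rangle.$$

Condition on $U$ and on all subsets except $Z_k$ and $Z_l$. Then $V_{kl}$ is fixed, and the two vectors in the first inner product are independent and centred. That term has expectation zero. For the second term, the Cauchy–Schwarz inequality and (A.1) give

$$|\mathbf E\langle\zeta_k,\zeta_l\rangle|\le\frac{d\tau^2}{\sqrt{N_kN_l}}.$$

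It follows that

$$\sum_{k\ne l}a_ka_l\,\mathbf E\langle\zeta_k,\zeta_l\rangle\le\frac{d\tau^2}N\Big(\sum_k\sqrt{a_k}\Big)^2\le\frac{Kd\tau^2}N.$$

Together with (A.2), this proves (6). □

**Proof of Theorem 1**

Put $e=\tilde\theta-P\theta$. For $W\in\mathcal W$, let $v=f(\hat W_r)-f(W)$, which belongs to $V$. Because $f(\hat W_r)$ is the projection of $\tilde\theta$ onto a convex set containing $f(W)$,

$$\|f(\hat W_r)-\tilde\theta\|^2+\|v\|^2\le\|f(W)-\tilde\theta\|^2.$$

Expanding the losses around $\tilde\theta$, and using $\langle v,\tilde\theta-\theta\rangle=\langle v,e\rangle$, we obtain

$$L(\hat W_r)-L(W)\le2\langle e,v\rangle-\|v\|^2\le\|e\|^2.\tag{A.3}$$

This holds for every $r\ge0$.

If $r\ge d$, then $\gamma_{r+1}>0$ by (5). The operators $A$ and $Q$ commute, and $\bar s=AP\theta+\zeta$. Hence

$$e=A^+(P-Q)\zeta+(s_0-Q\theta).$$

The two terms are orthogonal, so

$$\Delta(\hat W_r)\le\gamma_{r+1}^{-2}\|\zeta\|^2+\|s_0-Q\theta\|^2.$$

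The range of $Q$ has dimension at most $r$ and is independent of $Z_0$. By (A.1), the last term has expectation at most $r\tau^2/N_0$. Lemma 1 now gives (7). Setting $M=K$ and $d=r=1$ gives (8). □

**Proof of Theorem 2**

(i) When $r=0$ and $\gamma_1>0$, we have $e=A^{-1}\zeta$. Thus (A.3) gives $\gamma_1^2\Delta(\hat W_0)\le\|\zeta\|^2$. This inequality is trivial when $\gamma_1=0$. The result follows from (6).

(ii) Read indices modulo $K$, and set $g_k=f_k-f_{k+1}$. Since $K\ge3$, we have $g_k\in V_{k+2}$. If $x\in V$ and $Ax=0$, then $P_kx=0$ for every $k$, so $x$ is orthogonal to every $g_k$. The $g_k$ span $V$, and hence $A$ is invertible.

For any $h_k\in V_k$ and $x\in V$,

$$\Big\langle\sum_kh_k,x\Big\rangle=\sum_k\langle h_k,P_kx\rangle\le\Big(\sum_k\frac{\|h_k\|^2}{a_k}\Big)^{1/2}\langle x,Ax\rangle^{1/2}.$$

Taking $x=A^{-1}\sum_kh_k$ yields

$$\Big\|A^{-1/2}\sum_kh_k\Big\|^2\le\sum_k\frac{\|h_k\|^2}{a_k}.\tag{A.4}$$

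With $h_k=a_k\zeta_k$, this and (A.2) give

$$\mathbf E\|A^{-1/2}\zeta\|^2\le\tau^2K^2/N.\tag{A.5}$$

Next let $v=f(u)$ with $\sum_ku_k=0$, and write $|u|$ for the Euclidean norm of $u$. The vector $v-u_kg_k$ has coefficients summing to zero and does not involve $f_k$. It therefore lies in $V_k$, and

$$(I-A)v=\sum_ka_k(P-P_k)v=\sum_ka_ku_kg_k-\sum_ka_ku_kP_kg_k.$$

Apply (A.4) to the first sum using $g_k\in V_{k+2}$, and to the second using $P_kg_k\in V_k$. Since $\|g_k\|\le D$,

$$\|A^{-1/2}(I-A)v\|\le D\Big(\sum_k\frac{a_k^2u_k^2}{a_{k+2}}\Big)^{1/2}+D\Big(\sum_ka_ku_k^2\Big)^{1/2}\le\rho D|u|.\tag{A.6}$$

Because $e=A^{-1}\zeta$,

$$\langle e,v\rangle=\langle\zeta,v\rangle+\langle A^{-1/2}\zeta,A^{-1/2}(I-A)v\rangle.$$

A difference $u$ of two points in $H$ satisfies $|u|\le\sqrt2$. Substituting into the first inequality of (A.3), we find that

$$\Delta(\hat W_0)\le\|\zeta\|^2+2\sqrt2\,\rho D\,\|A^{-1/2}\zeta\|.$$

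Finally, $\mathbf ED^2\le2\sum_kR_k$. Taking expectations and using (6), (A.5) and the Cauchy–Schwarz inequality proves (9).

(iii) Apply (A.6) to a unit eigenvector $v$ for $\gamma_1$. By assumption $|u|\le1/s$, so $(1-\gamma_1)/\sqrt{\gamma_1}\le\rho D/s$. Adding $\sqrt{\gamma_1}\le1$ gives $\gamma_1^{-1/2}\le1+\rho D/s$. □

**Proof of Corollary 1**

It suffices to show that $\Delta(\hat W_r)=o_p(\xi_N)$. In cases (a) and (b), this follows by Markov's inequality from Theorem 1 and Theorem 2(i), respectively.

In case (c), $\rho=O(K^{-1/2})$, so (10) makes the second term of (9) $o(\xi_N)$. Moreover, $\|f_k-\theta\|^2\ge\inf_HL(W)$, so eventually $R_k\ge\xi_N/2$ for all $k$. Thus (10) implies $\tau^2K^2/N=o(\xi_N)$, which controls the first term. □

**A construction for the lower bounds**

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Consider a smooth family of nonsingular Gaussian laws indexed by $t$ in a compact interval, with Fisher information $\mathcal I(t)$. Let $\nu$ be a continuously differentiable prior density that vanishes at the endpoints. Then every estimator satisfies

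$$\mathbf E(\hat t-t)^2\ge\Big\{\sup_t\mathcal I(t)+\int\frac{(\nu')^2}\nu\Big\}^{-1}.\tag{A.7}$$

For $\nu(t)=2\sin^2(\pi t)$ on $[0,1]$, the integral equals $4\pi^2$.

Take $d=1$ and fix positive constants $\xi$, $B$ and $T$. Draw $t$ from this prior. Independently of $t$, of the errors and of one another, draw

$$\theta\sim N(0,TI_p),\qquad z\sim N(0,\xi I_p/p),\qquad b_1',\dots,b_{K-1}'\sim N(0,BI_p/p).$$

Put

$$b_k=b_k'-\frac1{K-1}\sum_{l<K}b_l',\qquad U=(z,b_1,\dots,b_{K-1}).$$

Here and below, sums over $l<K$ or $k<K$ start at one. Let $u_K=1$ and $u_k=-1/(K-1)$ for $1\le k<K$. Define

$$\alpha_k=-\frac{t\xi N_k}{p\tau^2u_k},$$

and take the candidates

$$f_k=\theta-tz+b_k+\alpha_k\varepsilon_k\quad(1\le k<K),\qquad f_K=\theta+(1-t)z+\alpha_K\varepsilon_K.\tag{A.8}$$

For each fixed $(t,\theta)$, $f_k$ is a function of $(Y_k,U)$, since $\varepsilon_k=Y_k-\theta$. We have thus specified a prior on targets and admissible rules.

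In what follows, $p\to\infty$ with all other constants fixed, and all remainders are uniform in $t$. Since $\mathbf E\|\alpha_k\varepsilon_k\|^2=O(1/p)$, for large $p$ and every $(t,\theta)$,

$$\max_kR_k\le\xi+B.\tag{A.9}$$

Define the observable vectors

$$F=\frac1{K-1}\sum_{k<K}f_k,\qquad v=f_K-F=z+\sum_{k=1}^Ku_k\alpha_k\varepsilon_k.$$

Because the $b_k$ sum to zero,

$$F+tv=\theta+\eta,\qquad\mathbf E\|\eta\|^2=O(1/p),\qquad\mathbf E\big|\|v\|^2-\xi\big|\to0.\tag{A.10}$$

The vector $F+tv$ is a convex combination of the candidates. Hence $\inf_HL(W)\le\|\eta\|^2$.

We next compute the information about $t$. By a linear bijection that does not involve $t$, the data and the candidates are equivalent to the following two groups of vectors:

- $F$, together with $x_l=Y_l-F$ for every available subset $l$;
- $v$, together with $c_k=f_k-F$ for $1\le k<K$, where $\sum_{k<K}c_k=0$.

Given $t$, the $p$ coordinates are independent and identically distributed centred Gaussian vectors. For one coordinate, (A.8) gives the following covariances, each up to a remainder $O(p^{-2})$:

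$$\mathrm{Cov}(v,F)=-\frac{t\xi}p,\qquad\mathrm{Cov}(v,x_0)=\frac{t\xi}p,$$

$$\mathrm{Cov}(v,x_l)=\frac{t\xi}p+\frac{u_l\alpha_l\tau^2}{N_l}=0\qquad(1\le l\le K),$$

$$\mathrm{Cov}(c_k,x_l)=\frac{t\xi(K-1)}p\Big(\mathbf 1\{k=l\}-\frac1{K-1}\Big)\qquad(1\le k,l<K).$$

All other covariances between the two groups are $O(p^{-2})$. The term involving $x_0$ is absent if $N_0=0$.

Standardise by multiplying $F$, $x_l$, $v$ and $c_k$ by $T^{-1/2}$, $\sqrt{N_l}/\tau$, $\sqrt{p/\xi}$ and $\sqrt{p/B}$, respectively. Express $(c_k)$ in an orthonormal basis of the zero-sum subspace of $\mathbb R^{K-1}$. The covariance matrix of one coordinate becomes

$$\Sigma_p(t)=I+tp^{-1/2}\Gamma+O(p^{-1}).$$

The remainder is a quadratic polynomial in $t$ with coefficients $O(p^{-1})$. The symmetric matrix $\Gamma$ does not depend on $p$ or $t$, and its nonzero entries lie between the two groups. Summing their squares gives

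$$\frac12\mathrm{tr}(\Gamma^2)=\frac\xi T+\frac{\xi N_0}{\tau^2}+\frac{(K-1)(K-2)\xi^2(N-N_K)}{\tau^2B}\le J,$$

where

$$J=\frac\xi T+\frac{\xi N_0}{\tau^2}+\frac{K^2\xi^2N}{\tau^2B}.$$

The Fisher information in all $p$ coordinates therefore satisfies

$$\mathcal I(t)=\frac p2\,\mathrm{tr}\big[\{\Sigma_p(t)^{-1}\Sigma_p'(t)\}^2\big]\le J+o(1).$$

Given a procedure $\hat\theta$, let $\hat t$ be $\langle\hat\theta-F,v\rangle/\|v\|^2$, truncated to $[0,1]$. By (A.10) and (A.7),

$$\|\hat\theta-\theta\|\ge\|v\|\,|\hat t-t|-\|\eta\|,\qquad\mathbf E(\hat t-t)^2\ge\frac1{4\pi^2+J}-o(1).\tag{A.11}$$

Since $|\hat t-t|\le1$, (A.10) allows us to replace $\|v\|^2$ by $\xi$ in $\mathbf E\{\|v\|^2(\hat t-t)^2\}$, with an error $o(1)$. The triangle inequality in $L^2$ then gives, uniformly over procedures,

$$\mathbf E\|\hat\theta-\theta\|^2\ge\frac\xi{4\pi^2+J}-o(1),\qquad\mathbf E\inf_HL(W)=o(1).\tag{A.12}$$

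These bounds remain valid if the procedure also observes independent variables whose law does not depend on $t$.

**Proof of Theorem 3**

The upper bounds follow from (7) with $M=Kd$, taking $r=2d-1$ and $r=d$.

For the first lower bound, place $d$ independent copies of the construction in $d$ orthogonal blocks of $\mathbb R^{dp}$. Let the $j$th candidate of machine $k$ be $d$ times its candidate from block $j$, extended by zero to the other blocks. The vector whose $j$th block is $F^{(j)}+t^{(j)}v^{(j)}$ is a convex combination of these $Kd$ candidates, with total weight $1/d$ on each block. The expected oracle loss is therefore $o(1)$.

Apply (A.12) to each block, treating the others as independent auxiliary variables. A supremum over targets and rules is at least the prior average, so

$$\mathcal E\ge\frac{d\xi}{4\pi^2+J}.$$

Letting $B,T\to\infty$ yields

$$\mathcal E\ge\frac{d\xi}{4\pi^2+\xi N_0/\tau^2}.$$

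Now let $\xi\to\infty$. This gives $\mathcal E\ge d\tau^2/N_0$ when $N_0\ge1$, and $\mathcal E=\infty$ when $N_0=0$.

The second lower bound is the classical one for fixed candidates. Take $p=Kd-1$, and let the candidates be the vertices of a simplex containing $[-b,b]^p$. For $\theta$ in this cube, the oracle loss is zero. Give its coordinates independent priors obtained by rescaling $\nu$ to $[-b,b]$. Applying (A.7) to each coordinate gives

$$\mathcal E\ge\frac{Kd-1}{(N+N_0)/\tau^2+\pi^2/b^2}.$$

Letting $b\to\infty$ completes the proof. □

**Proof of Theorem 4**

(i) Use the construction with the stated $\xi$ and with $B=\Lambda/2$. Since $\Lambda\ge\tau^2/N$ and $K\ge2$, we have $\xi\le\Lambda/2$. Thus (A.9) gives $\max_kR_k\le\Lambda$.

Take $T=4\xi$. Then $J=9/4$, and $4\pi^2+J<42$. Hence (A.12) gives $\mathcal E(\Lambda)\ge\xi/42$. For fixed $K\ge3$ and comparable sizes, the matching upper bound follows from (9) and $\tau^2/N\le\tau\sqrt{\Lambda/N}$.

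(ii) Add one coordinate in which the target is zero and every candidate equals $\sqrt\xi$. This adds $\xi$ to $L(W)$ for all $W\in H$. Therefore $\max_kR_k\le2\Lambda$ and

$$\xi\le\inf_HL(W)\le\xi+\|\eta\|^2.$$

Apply (A.11) to the original coordinates of $f(\hat W)$. For large $p$, we have $\mathbf E(\hat t-t)^2\ge1/42$. Since $(\hat t-t)^2\le1$,

$$\mathbf P\{(\hat t-t)^2\ge1/84\}\ge1/84.$$

On this event,

$$L(\hat W)\ge\xi+\Big(\frac{\|v\|}{\sqrt{84}}-\|\eta\|\Big)_+^2.$$

By (A.10), $\|v\|^2\to\xi$ and $\|\eta\|\to0$ in probability. Because $1/84>0.01$, for large $p$ the probability that $L(\hat W)\ge1.01\inf_HL(W)$, averaged over the prior, is at least $0.01$. Some value of $(t,\theta)$ therefore has the same property. □

## References

Angrist, J.D., Imbens, G.W., Krueger, A.B. Jackknife instrumental variables estimation. Journal of Applied Econometrics 1999;14(1):57–67.

Baraud, Y., Giraud, C., Huet, S. Estimator selection in the Gaussian setting. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 2014;50(3):1092–1119.

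Bellec, P.C. Optimal bounds for aggregation of affine estimators. Annals of Statistics 2018;46(1):30–59.

Bellec, P.C., Zhang, C.H. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Annals of Statistics 2021;49(4):1864–1903.

Breiman, L. Stacked regressions. Machine Learning 1996;24(1):49–64.

Dalalyan, A.S., Salmon, J. Sharp oracle inequalities for aggregation of affine estimators. Annals of Statistics 2012;40(4):2327–2355.

Dobriban, E., Sheng, Y. WONDER: Weighted one-shot distributed ridge regression in high dimensions. Journal of Machine Learning Research 2020;21(66):1–52.

Gill, R.D., Levit, B.Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1995;1(1–2):59–79.

Hansen, B.E. Least squares model averaging. Econometrica 2007;75(4):1175–1189.

Hansen, B.E., Racine, J.S. Jackknife model averaging. Journal of Econometrics 2012;167(1):38–46.

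Liu, Q., Okui, R. Heteroskedasticity-robust $C_p$ model averaging. Econometrics Journal 2013;16(3):463–472.

Nemirovski, A. Topics in non-parametric statistics. In: Lectures on Probability Theory and Statistics (Saint-Flour, 1998). Springer; 2000. p. 85–277.

Oliveira, N.L., Lei, J., Tibshirani, R.J. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447; 2021.

Peng, J. Optimal rates for aggregation of affine estimators. arXiv:2609.07166; 2026.

Rigollet, P., Tsybakov, A.B. Linear and convex aggregation of density estimators. Mathematical Methods of Statistics 2007;16(3):260–280.

Rogers, W.H., Wagner, T.J. A finite sample distribution-free performance bound for local discrimination rules. Annals of Statistics 1978;6(3):506–514.

Sapp, S., van der Laan, M.J., Canny, J. Subsemble: an ensemble method for combining subset-specific algorithm fits. Journal of Applied Statistics 2014;41(6):1247–1259.

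Tsybakov, A.B. Optimal rates of aggregation. In: Learning Theory and Kernel Machines. Springer; 2003. p. 303–313.

Wan, A.T.K., Zhang, X., Zou, G. Least squares model averaging by Mallows criterion. Journal of Econometrics 2010;156(2):277–283.

Zhang, H., Wan, A.T.K., Zou, G., You, K. Distributed Mallows $C_L$ averaging for ridge regressions. Manuscript; n.d.

Zhang, Y., Duchi, J., Wainwright, M. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. Journal of Machine Learning Research 2015;16(1):3299–3340.
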